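# Blind Super-Resolution through an Unknown Band-Limited System from Fluctuating Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies imaging through a linear system that is unknown apart from its passband of $L$ frequencies. The system need not be a convolution, and its response to a point source need not be localized. Each frame is produced by off-grid Poisson sources, whose unknown intensity defines the object, and is corrupted by Gaussian noise. The main result recovers the system, together with the spectrum of the object on any fixed multiple of the passband, up to an explicit group of unavoidable ambiguities. It requires the object to be bounded below and a fixed odd tensor power of the response to be injective on its passband. No sparsity is needed. The running time and the number of frames are polynomial in the dimensions, the number of sources per frame, the noise level, the conditioning and the inverse accuracy. For a Gaussian random system with a box passband, $L^\kappa$ sensors suffice for every fixed $\kappa>0$. With $L^{o(1)}$ sensors and polynomially strong noise, no polynomial number of frames suffices, even for a known system. In dimension one, for an invertible system, noiseless frames and nondegenerate amplitudes, one weighted nuclear norm program makes the recovery exact, at source densities up to any fixed fraction of the Prony limit. The proof reads quadratic relations off a cumulant and stably diagonalizes their Lie algebra of symmetries.

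## 1 Introduction

In blind deconvolution with several inputs, a filter $h$ and signals $x_n$ must be recovered from $y_n=h*x_n$. Cosse [1] shows that nuclear norm minimization does this when the $x_n$ lie in known random subspaces. He also observes that the filter may be low pass, which leads to blind super-resolution. The missing frequencies are then supplied by the known subspaces.

His paper ends by asking how complex the filter can be, and mentions position-dependent point spread functions and general linear systems. We address this question for inputs made of point sources, dropping both the convolution and the known subspaces. The data are
$$y_n=\sum_j \alpha_{nj}\,\psi(t_{nj})+\xi_n\in\mathbb R^M,\qquad n=1,\dots,N.\tag{1}$$
Here $\psi(t)$ is the response of $M$ sensors to a source at $t$, and $\xi_n$ is noise. The function $\psi$ is band-limited in $t$ and otherwise unknown. The locations, the amplitudes and their distribution are unknown too.

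### 1.1 A small example

Let $\psi(t)=H(e^{-\mathrm it},1,e^{\mathrm it})^T$ with $H$ invertible. In the unknown coordinates $x=H^{-1}y$, the response to one source satisfies $x_{-1}x_1=x_0^2$. A frame with many sources does not satisfy this equation.

For Poisson sources, however, the fourth cumulant of the frames is a positive combination of the tensors $\psi(t)^{\otimes4}$. A quadratic form lies in its kernel exactly when it vanishes on every $\psi(t)$. The equation of the conic is therefore visible even if no point of the conic is ever observed.

The difficulty for large passbands is to pass from approximate equations to a parametrization with only a polynomial loss of accuracy. In dimension one the equations are invariant under Möbius maps, and most of these have a condition number exponential in $L$.

### 1.2 Connections with existing work

Earlier guarantees restrict the system, or the sources, in one of the following ways.

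- Following [2], the papers [1, 3, 4, 5] treat a system that is diagonal in a known basis. The inputs lie in known random subspaces or are sparse in a known random dictionary. These results need far fewer frames than ours.
- Off-grid sources are treated in [6, 7], with point spread functions in a known random subspace, and in [8], with unknown diagonal gains.
- Debarnot and Weiss [9] allow space-varying operators in a known subspace, provided the spikes used for calibration are isolated. See [10] for recent work on space-varying calibration in microscopy.
- Moscoso et al. [11] learn the Green's function of a scattering medium numerically, from sparse sources on a grid. Guarantees such as [12] concern finite dictionaries. Soh and Chandrasekaran [13] learn an infinite set of atoms and prove local convergence.

We know of no earlier global polynomial-time guarantee for model (1) with overlapping off-grid sources. Our proof uses several existing ideas.

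- Cumulants identify finitely many independent sources, even with fewer sensors than sources [14, 15, 16]. These methods need linearly independent tensor powers of the responses, which a continuum of responses does not have. The resolution gained from higher cumulants is the principle of fluctuation imaging [17].
- Hidden linear changes of variables can be found in exact arithmetic through Lie algebras [18, 19, 20]. The algebra that appears here is a case of Demazure's description for toric varieties [21]. We prove the stability estimates needed to use this method with statistical data.
- Weighting the nuclear norm by a previous estimate goes back to [22]; see also [23].

Sections 1.3 and 1.4 state the problem and the results. Sections 2 to 4 prove the theorems, using five lemmas that are proved in Section 5. Section 6 discusses open questions.

### 1.3 Problem Formulation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and let $dt$ be the uniform probability measure on $\mathbb T^d$. The passband is $\Lambda=\Omega\cap\mathbb Z^d$, and $L=|\Lambda|$. The set $\Omega$ is compact and convex, contains the unit vectors $e_1,\dots,e_d$, and is invariant under sign changes of the coordinates. Boxes and balls are the main examples.

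Write $r\Lambda$ for the $r$-fold sumset. Every $\Gamma=r\Lambda$ is *solid*: if $k\in\Gamma$ and $|l_i|\le|k_i|$ for all $i$, then $l\in\Gamma$. Put $a_\Gamma(t)=(e^{\mathrm i\langle k,t\rangle})_{k\in\Gamma}$. A vector $x\in\mathbb C^\Gamma$ is called *real* if $x_{-k}=\bar x_k$. A matrix is real if it maps real vectors to real vectors.

**The system** is a real matrix $H\in\mathbb C^{M\times\Lambda}$, with $\psi(t)=Ha_\Lambda(t)\in\mathbb R^M$. Its lift $H_r$ of order $r$ is defined by
$$\psi(t)^{\otimes r}=H_r\,a_{r\Lambda}(t).$$
Thus $H_1=H$. The lift can be injective even when $M$ is much smaller than $L$.

**The sources** $(t_{nj},\alpha_{nj})_j$ form independent Poisson processes, one per frame, with a common unknown intensity $\Pi$ on $\mathbb T^d\times\mathbb R$. The *object of order $q$* is
$$\nu_q(dt)=\int\alpha^q\,\Pi(dt,d\alpha).$$
If the amplitude law does not depend on position, this is a multiple of the density of sources. The $\xi_n$ are i.i.d. Gaussian vectors with unknown mean and covariance, independent of the sources.

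Write $\sigma_{\min}(X)=\min_{\|x\|=1}\|Xx\|$. A single parameter $Q$ controls all sizes:
$$L,\ M,\ \|H\|,\ \Pi(\mathbb T^d\times\mathbb R),\ |\alpha|,\ \mathbb E\|\xi_n\|^2\le Q,\qquad \sigma_{\min}(H_r)\ge Q^{-1},\qquad \nu_{4r}\ge Q^{-1}dt.\tag{2}$$

**The ambiguities.** Suppose a real invertible matrix $B$ satisfies $Ba_\Gamma(t)=w(t)a_\Gamma(\phi(t))$, where $\phi$ is a diffeomorphism and $w$ is a real function. For $\Gamma=\Lambda$, the data are unchanged if $H$ is replaced by $HB$ and each source $(\phi(t),\alpha)$ by $(t,\alpha/w(t))$. Let $\nu_q^B$ denote the object after this replacement.

Let $\mathcal G_\Gamma$ be the group of such matrices generated by the following two families.

- Nonzero scalars, translations, and the maps $\phi(t)=R^Tt$ with $R\in GL_d(\mathbb Z)$ and $R\Gamma=\Gamma$.
- Möbius maps in each *split* coordinate $i$, meaning one along which $\Gamma=\{-F_i,\dots,F_i\}\times\Gamma'$. In the variable $z=e^{\mathrm it_i}$, the map $\phi$ is $z\mapsto e^{\mathrm i\vartheta}(z-b)/(1-\bar bz)$ with $|b|<1$, and $w=(\phi')^{-F_i}$.

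In the second family, $we^{\mathrm ik\phi}$ is a multiple of $z^{-F_i}(z-b)^{F_i+k}(1-\bar bz)^{F_i-k}$. The corresponding matrix $B_\phi$ therefore exists, and $B_\phi B_\chi=B_{\phi\circ\chi}$.

A ball of integer radius in dimension $d\ge2$ has no split coordinate. Moreover, each $R$ preserves the scalar matrix $\sum_{k\in\Lambda}kk^T$. The only ambiguities are then a scalar and a rigid motion.

The Lie algebra $\mathfrak g_\Gamma$ consists of the matrices
$$J=cI+\sum_iJ_i,\qquad J_i\,a_\Gamma(t)=v_i(t_i)\,\partial_ia_\Gamma(t)-F_i\,v_i'(t_i)\,a_\Gamma(t).\tag{3}$$
Here $c$ is real. The function $v_i$ is a real trigonometric polynomial of degree at most one if $i$ is split, and a real constant otherwise. The flow $\phi_\tau$ of $v_i$ consists of Möbius maps, and differentiation in $\tau$ shows that $e^{\tau J_i}=B_{\phi_\tau}$.

### 1.4 Main Results

Running times count arithmetic operations and singular value decompositions.

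**Theorem 1.** *Fix $d$, an odd integer $r\ge1$, and a multiple $q\ge3$ of $r$. There are a constant $C$ and an algorithm with the following property. Assume (2) and let $0<\varepsilon<1$. Given $\Lambda,Q,\varepsilon$ and $N=\lceil Q^C\varepsilon^{-2}\rceil$ frames, the algorithm returns $\hat H$ and $(\hat\nu_k)_{k\in q\Lambda}$ in time polynomial in $Q/\varepsilon$. With probability at least $1-1/Q$, there is $B\in\mathcal G_\Lambda$ with $\|B\|,\|B^{-1}\|\le Q^C$ such that*
$$\|\hat H-HB\|\le\varepsilon,\qquad \max_{k\in q\Lambda}\Big|\hat\nu_k-\int e^{\mathrm i\langle k,t\rangle}d\nu_q^B\Big|\le\varepsilon .$$

The case $r=1$ covers every system that is injective on its passband, however its blur varies with position. The object is super-resolved by the factor $q$. A frame may contain many more than $L$ sources, and the noise may be much stronger than the signal.

Larger values of $r$ allow few sensors. The next result treats a Gaussian system, a common model for a strongly scattering medium.

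**Theorem 2.** *Fix $d$ and let $\Lambda=\{-f,\dots,f\}^d$.*

*(i) Fix $\kappa>0$ and an odd integer $r>1+2/\kappa$. Let $H$ have $M\ge L^\kappa$ independent rows, each a standard Gaussian element of the space of real vectors in $\mathbb C^\Lambda$. With probability tending to one as $f\to\infty$, we have $\sigma_{\min}(H_r)\ge1$ and $\|H\|\le ML$.*

*(ii) Let $H\ne0$ be any known system, and suppose $\binom{M+s}{s}<L$ for an integer $s\ge1$. Let all amplitudes equal one, and let the noise be white with standard deviation $L\max_t\|\psi(t)\|$. There are two source densities with values in $[\frac12,\frac32]$ whose Fourier coefficients differ by at least $1/L$ at some $k\in\Lambda$, while the laws of $N$ frames are within $C_sNL^{-s-1}$ in total variation.*

By (i), Theorem 1 applies with $L^\kappa$ uncalibrated sensors. If $M=L^{o(1)}$, then (ii) applies for every fixed $s$ once $L$ is large. At that noise level, polynomially many frames do not suffice even with calibrated sensors.

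The last result concerns exact recovery of the individual sources. Let $d=1$, $\Lambda=\{-f,\dots,f\}$ and $M=L$. Write $\mathcal M(x)=(x_{i-j})_{0\le i,j\le f}$, and let $\mathcal P_{\mathfrak g}$ be the orthogonal projector onto $\mathfrak g_\Lambda$. Given $\hat H$ and weight matrices $W_n$, consider the following convex program over real matrices $G$:
$$\text{minimize}\quad\sum_n\|W_n\,\mathcal M(Gy_n)\,W_n\|_*\qquad\text{subject to}\quad \mathcal P_{\mathfrak g}(G\hat H-I)=0.\tag{4}$$

**Theorem 3.** *Fix $0<\theta<1$ and $\beta\ge2$. In the setting above, assume (2) with $r=1$, $Q=f^\beta$ and no noise. Suppose $\Pi=\lambda(t)\,dt\,\pi_t(d\alpha)$, where $Q^{-1}\le\lambda\le\theta f$ and each law $\pi_t$ is supported in $\{|\alpha|\ge Q^{-1}\}$ and has variance at least $Q^{-1}$.*

*For large $f$, two batches of at most $f^{C(\theta,\beta)}$ frames suffice for the following to hold with probability at least $1-1/f$. Compute $\hat H$ from the first batch, and run (4) on the second with the weights (7). The program has a unique minimizer, equal to $(HB)^{-1}$ for some $B\in\mathcal G_\Lambda$. Prony's method then recovers every source of every frame exactly, up to the same $B$.*

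No separation between sources is assumed. The range of $\theta$ cannot be extended past $1$. Indeed, for $K>f$ distinct sources, the map from their $2K$ parameters to their $2f+1$ Fourier coefficients is a submersion, because a nonzero trigonometric polynomial of degree at most $f$ has at most $f$ double zeros. A continuum of configurations then gives the same frame, even when $H$ is known.

## 2 Proof of Theorem 1

Put $\Gamma=r\Lambda$, $a=a_\Gamma$ and $F=\max_{k\in\Gamma}\|k\|_\infty$. The constant $C$ depends only on $d,r,q$ and may change from line to line. Solidity gives $F,|\Gamma|\le Q^C$.

We work at an accuracy $\delta\le Q^{-C'}$, with $C'$ sufficiently large, and use two conventions.

- $X\approx Y$ means $\|X-Y\|\le Q^C\delta$. For subspaces, it refers to their orthogonal projectors.
- A square matrix is *tame* if it and its inverse have norm at most $Q^C$. Tame maps preserve the relation $\approx$.

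We use Wedin's theorem [24] in the following form. Suppose $X$ has known rank, its nonzero singular values are at least $Q^{-C}$, and $\hat X\approx X$. Then the singular vectors of $\hat X$ give the range and the kernel of $X$ up to $\approx$.

### 2.1 Cumulants and quadratic relations

By Campbell's formula [25], the source term in (1) has log-characteristic function $\int(e^{\mathrm i\alpha\langle u,\psi(t)\rangle}-1)\,d\Pi$. Gaussian cumulants of order above two vanish. Hence
$$\operatorname{cum}_p(y_n)=\int\psi(t)^{\otimes p}\,d\nu_p(t),\qquad p\ge3.\tag{5}$$
There are at most $Q^C$ moments of any fixed order, and each is bounded by $Q^C$. Cumulants are fixed polynomials in the moments. By Chebyshev's inequality, $Q^C\delta^{-2}$ frames give the cumulants of orders $4r$ and $q$ within $\delta$, with probability at least $1-1/Q$. The rest of the proof is deterministic.

Let $\nu=\nu_{4r}$. For $\Gamma'\in\{\Gamma,2\Gamma\}$, the matrix $\int a_{\Gamma'}a_{\Gamma'}^Td\nu$ is a column permutation of $\int a_{\Gamma'}a_{\Gamma'}^*d\nu\succeq I/Q$.

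Flatten the cumulant of order $4r$ into the $M^r\times M^{3r}$ matrix
$$H_r\Big(\int a\,(a^{\otimes3})^Td\nu\Big)(H_r^{\otimes3})^T.$$
The middle factor contains $\int aa^Td\nu$ as a submatrix. So the flattening has the same range as $H_r$, and its nonzero singular values are at least $Q^{-C}$. We obtain $O\in\mathbb R^{M^r\times|\Gamma|}$ with orthonormal columns and $OO^TH_r\approx H_r$. The unknown matrix
$$A=O^TH_r$$
is real and tame.

Applying $(O^T)^{\otimes4}$ to the cumulant gives $\int(Aa)^{\otimes4}d\nu$. Define $\mathcal E(x)=(x_{k+l})_{k,l\in\Gamma}$ for $x\in\mathbb C^{2\Gamma}$, and let $\mathcal T$ be the range of $\mathcal E$. Since $aa^T=\mathcal E(a_{2\Gamma})$, the square flattening of this tensor is
$$(A\otimes A)\,\mathcal E\Big(\int a_{2\Gamma}a_{2\Gamma}^Td\nu\Big)\mathcal E^T(A\otimes A)^T.$$
Its range is $\mathcal S=A\mathcal TA^T$, and its nonzero singular values are at least $Q^{-C}$. We can therefore compute a subspace $\hat{\mathcal S}\approx\mathcal S$.

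### 2.2 Infinitesimal symmetries

For a space $\mathcal V$ of matrices, let $\mathcal L_{\mathcal V}(X)$ be the operator
$$Y\mapsto\mathcal P_{\mathcal V}^\perp\big(X\,\mathcal P_{\mathcal V}(Y)+\mathcal P_{\mathcal V}(Y)\,X^T\big).$$
Let $\mathrm{Aff}\subset\mathbb C^\Gamma$ be the space of affine functions of $k$. For a matrix $E$, put $u^E_k(t)=e^{-\mathrm i\langle k,t\rangle}(Ea(t))_k$. Distances between matrices are in Frobenius norm. The next lemma is proved in Section 5.1.

**Lemma 1.** *The map $\mathcal L_{\mathcal T}$ vanishes on $\mathfrak g_\Gamma$, and every real $E\in\mathbb C^{\Gamma\times\Gamma}$ satisfies*
$$Q^{-C}\operatorname{dist}(E,\mathfrak g_\Gamma)\le\Big(\int\operatorname{dist}(u^E(t),\mathrm{Aff})^2dt\Big)^{1/2}\le Q^C\|\mathcal L_{\mathcal T}(E)\|.$$

Since $A$ is tame, the norms of $\mathcal L_{\mathcal S}(AEA^{-1})$ and $\mathcal L_{\mathcal T}(E)$ agree within a factor $Q^C$. On real matrices, $\mathcal L_{\mathcal S}$ thus has kernel $A\mathfrak g_\Gamma A^{-1}$, and its nonzero singular values are at least $Q^{-C}$. From $\mathcal L_{\hat{\mathcal S}}$ we compute
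$$\hat{\mathfrak g}\approx A\,\mathfrak g_\Gamma A^{-1}.$$
This space has dimension at most $3d+1$.

### 2.3 Ansatz

Let $\omega_i=(4F+1)^{i-1}$ and $\Delta=\operatorname{diag}(\mathrm i\langle\omega,k\rangle)\in\mathfrak g_\Gamma$. The only integer vector $k$ with $\|k\|_\infty\le4F$ and $\langle\omega,k\rangle=0$ is zero. In particular, the diagonal entries of $\Delta$ are at distance at least one from each other.

Take a $\delta$-net of the ball of radius $Q^C$ in $\hat{\mathfrak g}$. It has polynomially many points. For each point $X$, form the matrix $U$ whose column $U_k$ minimizes $\|(X-\Delta_{kk}I)u\|$ over unit vectors $u$. Choose these columns so that $U_{-k}=\bar U_k$. Accept $X$ if
$$\|XU-U\Delta\|\le Q^{C_1}\delta,\qquad\|U^{-1}\|\le Q^{C_1}.\tag{6}$$

For a suitable constant $C_1$, some point is accepted. Indeed, the net contains an $X\approx A\Delta A^{-1}$. The normalized columns of $A$ show that the minimal residuals are $\approx0$. Hence $(\Delta-\Delta_{kk}I)A^{-1}U_k\approx0$, and $A^{-1}U$ is $\approx$ a tame diagonal matrix.

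Other points may be accepted as well. The next lemma, proved in Section 5.2, shows that any of them will do.

**Lemma 2.** *Let $J\in\mathfrak g_\Gamma$, and let $V$ be real and tame with $JV\approx V\Delta$. Then $V\approx B\operatorname{diag}(c)^{-1}$, where $B\in\mathcal G_\Gamma$ and $\operatorname{diag}(c)$ are real and tame.*

For an accepted $X$, apply the lemma to $V=A^{-1}U$ and to the element of $\mathfrak g_\Gamma$ nearest to $A^{-1}XA$. This gives $U\approx AB\operatorname{diag}(c)^{-1}$.

### 2.4 Fixing the scales

Absorb a scalar and a translation into $B$, so that $c_0=1$ and $c_{e_i}=c_{-e_i}>0$. Since $B\mathcal TB^T=\mathcal T$,
$$U^{-1}\hat{\mathcal S}U^{-T}\approx\operatorname{diag}(c)\,\mathcal T\operatorname{diag}(c).$$
The right side has the orthogonal basis $Y_m=(c_kc_l\mathbf 1_{k+l=m})_{k,l}$, indexed by $m\in2\Gamma$. The projection onto it of the matrix unit at $(k,l)$ is $\overline{c_kc_l}\,Y_{k+l}/\|Y_{k+l}\|_F^2$. The nonzero entries of this projection have modulus at least $Q^{-C}$.

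We can thus compute every ratio $c_{k'}c_{l'}/(c_kc_l)$ with $k'+l'=k+l$, to relative error $Q^C\delta$. These ratios determine $c$ through
$$c_{e_i}^2=\frac{c_{e_i}c_{-e_i}}{c_0c_0},\qquad c_k=c_{k-s}\,c_s\cdot\frac{c_kc_0}{c_{k-s}c_s},$$
where $s=\pm e_i$ is chosen so that $k-s$ is closer to the origin than $k$. There are at most $dF$ steps, and relative errors add. We obtain an estimate $\hat c$, which we take real, and
$$\hat A=U\operatorname{diag}(\hat c)\approx AB.$$

### 2.5 Recovery of the system and of the object

Let $(w,\phi)$ be the pair defining $B$. We have $\operatorname{conv}\Gamma=r\operatorname{conv}\Lambda$ and $\Lambda=\operatorname{conv}\Lambda\cap\mathbb Z^d$. Every lattice automorphism of $\Gamma$ therefore preserves $\Lambda$. Likewise, every split coordinate of $\Gamma$ splits $\Lambda$, with half-width $F_i/r$.

Since $r$ is odd, $(w^{1/r},\phi)$ defines an element $B_\Lambda\in\mathcal G_\Lambda$. It is tame, because $|w|^{\pm1}\le Q^C$ and $\|X\|_F^2=\int\|Xa_\Lambda(t)\|^2dt$ for every matrix $X$.

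Put $\tilde\psi=HB_\Lambda a_\Lambda$. Then
$$O\hat Aa(t)\approx H_rBa(t)=\tilde\psi(t)^{\otimes r}.$$
Contracting $(r-1)/2$ pairs of indices gives $\|\tilde\psi\|^{r-1}\tilde\psi$, whose norm lies in $[Q^{-C},Q^C]$. On this range the map $v\mapsto v\|v\|^{1/r-1}$ is $Q^C$-Lipschitz, and it returns $\tilde\psi(t)$. A discrete Fourier transform on a grid of $(2F+1)^d$ points now gives $\hat H\approx HB_\Lambda$.

Finally, (5) also reads $\operatorname{cum}_q=\int\tilde\psi^{\otimes q}d\nu_q^{B_\Lambda}$. Applying $(\hat A^{-1}O^T)^{\otimes q/r}$ to its estimate gives $\int a^{\otimes q/r}d\nu_q^{B_\Lambda}$ up to $\approx$. The entries of this tensor are the required Fourier coefficients on $q\Lambda$. Taking $\delta=\varepsilon Q^{-C'}$ concludes the proof. $\square$

## 3 Proof of Theorem 2

### 3.1 Few sensors suffice

The bound on $\|H\|$ follows from $\mathbb E\|H\|_F^2=ML$ and Markov's inequality.

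Form $r$ disjoint groups of $m=\lfloor M/r\rfloor$ rows, and let $p_{s,i}$ be the $i$-th row of group $s$. Every convolution $v=p_{1,i_1}*\dots*p_{r,i_r}$ is a row of $H_r$. It suffices to show that the average $\Sigma$ of the $m^r$ matrices $vv^*$ satisfies $\Sigma\succeq I/2$ on $\mathbb C^{r\Lambda}$.

Let $T_p$ denote convolution by $p$ on $\mathbb Z^d$, and let $S_j$ denote the shift by $j$. Define
$$\Phi_s(X)=\frac1m\sum_iT_{p_{s,i}}XT_{p_{s,i}}^*,\qquad\Phi(X)=\mathbb E\,\Phi_s(X)=\sum_{j\in\Lambda}S_jXS_j^*.$$
The maps $\Phi_s$ are independent. All these maps commute, because convolutions do.

Let $D_s$ be the diagonal matrix whose entry $D_s(k)$ counts the representations of $k$ as an ordered sum of $s$ elements of $\Lambda$. Then $\Phi(D_s)=D_{s+1}$ and $\Sigma=\Phi_1\cdots\Phi_r(D_0)$. Expanding around the mean gives
$$\Sigma=\sum_{I\subset\{1,\dots,r\}}\Big(\prod_{s\in I}(\Phi_s-\Phi)\Big)(D_{r-|I|}).$$
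For $X$ indexed by $s\Lambda$, put $|X|_s=\|D_s^{-1/2}XD_s^{-1/2}\|$. The next lemma is proved in Section 5.3.

**Lemma 3.** *For $1\le s<r$ and deterministic $X$, we have $\mathbb E|(\Phi_1-\Phi)X|_{s+1}\le\zeta|X|_s$, where $\zeta=C(\log L)^C/\sqrt m$.*

We also have $|D_s|_s=1$ and $\mathbb E|(\Phi_1-\Phi)D_0|_1\le L+1$. Applying the lemma one independent factor at a time yields
$$\mathbb E|\Sigma-D_r|_r\le2^r\zeta+(L+1)\zeta^{r-1}$$
for large $f$. This tends to zero because $\kappa(r-1)>2$. By Markov's inequality, $\Sigma\succeq D_r/2\succeq I/2$ with probability tending to one.

### 3.2 The lower bound

There are fewer than $L$ monomials of degree at most $s$ in the coordinates of $\psi$. Choose a real trigonometric polynomial $g$ with spectrum in $\Lambda$ that is orthogonal to all of them and has $\|g\|_\infty=1$. One of its coefficients has modulus at least $1/L$.

Consider the densities $1\pm g/2$. The noiseless frames $x_\pm$ have the same cumulants up to order $s$, and hence the same moments up to that order.

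Let $\sigma$ be the noise level. For a Borel set $E$, put $\varphi(x)=\Pr(x+\xi\in E)$. Differentiating the Gaussian density bounds the directional derivatives of $\varphi$ of order $s+1$ by $\sqrt{(s+1)!}\,\sigma^{-s-1}$. Taylor's formula gives
$$|\mathbb E\varphi(x_+)-\mathbb E\varphi(x_-)|\le\sigma^{-s-1}\big(\mathbb E\|x_+\|^{s+1}+\mathbb E\|x_-\|^{s+1}\big).$$
The number of sources is Poisson with mean one, so the right side is at most $C_sL^{-s-1}$. Total variation is subadditive over independent frames. $\square$

## 4 Proof of Theorem 3

In this section constants depend on $\theta$ and $\beta$, and $\mathfrak g=\mathfrak g_\Lambda$. We identify a location $t$ with the node $z=e^{\mathrm it}$.

### 4.1 Ansatz

Let $\delta$ be an inverse power of $f$, to be chosen last. Theorem 1 gives $\hat H$ and a tame $B$ such that $Z=(HB)^{-1}\hat H$ satisfies $\|Z-I\|_F\le\delta$. The exponent bounding $\|B^{\pm1}\|$ does not depend on $\delta$.

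The map $X\mapsto X-\mathcal P_{\mathfrak g}(e^XZ-I)$ sends the ball of radius $2\delta$ in $\mathfrak g$ into itself, since its values have norm at most $\delta+O(\delta^2)$. By Brouwer's theorem it has a fixed point $X$. Replace $B$ by $Be^{-X}$. Then
$$G_0=(HB)^{-1}\ \text{ is feasible for (4)},\qquad\|G_0\hat H-I\|_F\le4\delta.$$

The pair $(w,\phi)$ defining $B$ has $w$ proportional to $|\phi'|^{-f}$ and $|w|^{\pm1}\le f^C$. Since $|\phi'|$ has mean one, $|\phi'|=1+O(f^{-1}\log f)$. The transformed sources therefore satisfy the hypotheses of the theorem, with $\theta$ replaced by $(1+\theta)/2$ and with a larger $\beta$ that does not depend on $\delta$.

Condition on the first batch and work with the transformed sources. For $n=1,\dots,N_2$ in the second batch, put
$$x_n=G_0y_n,\qquad X_n=\mathcal M(x_n)=V_n\operatorname{diag}(\alpha_{nj})V_n^*,\qquad V_n=(z_{nj}^{\,i})_{0\le i\le f,\ j}.$$
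Let $P_n$ be the orthogonal projector onto the range of $V_n$.

### 4.2 The size and injectivity properties

The following lemmas are proved in Sections 5.4 and 5.5.

**Lemma 4.** *For $\theta<1$ and $\beta'>0$ there is $C$ such that the following holds for large $m$. If the nodes $z_j$ form a Poisson process with density at most $\theta m$, then $V=(z_j^i)_{0\le i<m,\ j}$ satisfies $\sigma_{\min}(V)\ge m^{-C}$ with probability at least $1-m^{-\beta'}$.*

**Lemma 5.** *There is $C$ such that the following holds with probability at least $1-f^{-2}$ when $N_2=\lceil f^C\rceil$. Every real $E$ with $\operatorname{dist}(E,\mathfrak g)\ge\|E\|_F/2$ satisfies*
$$\sum_n\|P_n^\perp\mathcal M(Ex_n)P_n^\perp\|_F\ge f^{-C}\|E\|_F.$$

Fix $N_2$ by Lemma 5. By Lemma 4 and a union bound, with probability at least $1-f^{-2}$, all nonzero eigenvalues of all the $X_n$ have modulus at least some $\sigma_0=f^{-C}$. Except with exponentially small probability, every frame of both batches also has at most $f$ sources.

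Let $\hat P_n$ be the spectral projector of $\mathcal M(\hat H^{-1}y_n)$ for the eigenvalues of modulus above $\sigma_0/2$. For an inverse power $\eta$ of $f$, define the weights
$$W_n=I-(1-\eta)\hat P_n.\tag{7}$$
We have $\|\mathcal M(\hat H^{-1}y_n)-X_n\|\le f^C\delta$. Once $\eta$ is fixed, we choose $\delta$ so that $\|\hat P_n-P_n\|\le\eta^2$.

### 4.3 Optimality and Uniqueness

Let $G=(I+E)G_0$ be feasible. Then $\mathcal P_{\mathfrak g}(EG_0\hat H)=0$, so $\|\mathcal P_{\mathfrak g}E\|_F\le4\delta\|E\|_F$. Lemma 5 thus applies to $E$.

For a Hermitian matrix $X'$ with range projector $P'$, keeping only the diagonal blocks gives
$$\|X'+Z'\|_*-\|X'\|_*\ge\|P'^\perp Z'P'^\perp\|_*-\|P'Z'P'\|_*.$$
Apply this with $X'=W_nX_nW_n$ and $Z'=W_nZ_nW_n$, where $Z_n=\mathcal M(Ex_n)$.

For $v$ in the range of $P_n$, we have $\|W_nv-\eta v\|\le\eta^2\|v\|$. The range of $X'$ is the image of that range under $W_n$, so $\|P'-P_n\|=O(\eta)$. Since $\|W_n-P_n^\perp\|\le2\eta$, we get $P'W_n=O(\eta)$ and $P'^\perp W_n=P_n^\perp+O(\eta)$.

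The objective at $G$ therefore exceeds the objective at $G_0$ by at least
$$\sum_n\Big(\|P_n^\perp Z_nP_n^\perp\|_*-O(\eta)\|Z_n\|_*\Big)\ge\big(f^{-C}-\eta N_2f^C\big)\|E\|_F.$$
For a small enough inverse power $\eta$, this is positive whenever $E\ne0$. Hence $G_0$ is the unique minimizer.

For any frame, the kernel of $\mathcal M(G_0y_n)$ consists of the conjugated coefficient vectors of the polynomials of degree at most $f$ that vanish at its nodes. Their common zeros are the nodes, and a linear system gives the amplitudes. $\square$

## 5 Proofs of Auxiliary Lemmas

### 5.1 Proof of Lemma 1

Suppose $u\in\mathbb C^\Gamma$ satisfies $|u_k+u_l-u_{k'}-u_{l'}|\le\eta$ whenever $k+l=k'+l'$. Use the identities $k+0=(k-s)+s$ and $e_i+(-e_i)=0+0$, with $s$ as in Section 2.4. Induction on $\|k\|_1$ gives
$$\Big|u_k-u_0-\sum_ik_i(u_{e_i}-u_0)\Big|\le2\|k\|_1\eta.\tag{8}$$

**The upper bound.** The matrices $a(t)a(t)^T$ span $\mathcal T$. The $(k,l)$ entry of $Eaa^T+aa^TE^T$ is $e^{\mathrm i\langle k+l,t\rangle}(u^E_k+u^E_l)$. So (8) applies to $u^E(t)$ with $\eta=2|\Gamma|\,\|\mathcal L_{\mathcal T}(E)\|$, which proves the second inequality. If $E\in\mathfrak g_\Gamma$, then $u^E(t)$ is affine by (3), and so $\mathcal L_{\mathcal T}(E)=0$.

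**The lower bound.** For $j\in\mathbb Z^d$, let $\partial_j=\{k\in\Gamma:k+j\notin\Gamma\}$. Define the padded diagonal $E^{(j)}\in\mathbb C^\Gamma$ by $E^{(j)}_k=E_{k,k+j}$ off $\partial_j$, and by zero on $\partial_j$. Then $u^E(t)=\sum_jE^{(j)}e^{\mathrm i\langle j,t\rangle}$. By Parseval's identity,
$$\int\operatorname{dist}(u^E(t),\mathrm{Aff})^2dt=\sum_j\operatorname{dist}(E^{(j)},\mathrm{Aff})^2.$$

If an affine function $g$ is within $\eta$ of $E^{(j)}$, then $|g|\le\eta$ on $\partial_j$. The map from the $d+1$ coefficients of $g$ to its values on $\partial_j$ is an integer matrix of norm at most $Q^C$. The product of its nonzero singular values is at least one, so each of them is at least $Q^{-C}$. Hence $g$ is within $Q^C\eta$ of an affine function that vanishes on $\partial_j$.

It remains to show that a matrix whose padded diagonals are all affine lies in the complex span of $\mathfrak g_\Gamma$. For real $E$, the distance to this span equals the distance to $\mathfrak g_\Gamma$.

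The diagonal $j=0$ is accounted for by $cI$ and the constant $v_i$. Let $j\ne0$, and let $g(k)=c-\langle n,k\rangle$ be a nonzero real affine function vanishing on $\partial_j$. From any $k\in\Gamma$, repeated steps by $j$ reach $\partial_j$. Thus $\langle n,j\rangle\ne0$, and we normalize it to one.

Then $g(k)$ is the number of steps needed to reach $\partial_j$. It follows that $c$ and $n$ are integral. By the symmetry of $\Gamma$, we also have $|\langle n,k\rangle|\le c$ and
$$k+mj\in\Gamma\quad\text{for all integers }m\text{ with }-c-\langle n,k\rangle\le m\le c-\langle n,k\rangle.\tag{9}$$

In particular, the involution $I-2jn^T$ preserves $\Gamma$. It therefore preserves the positive diagonal matrix $D=\sum_{k\in\Gamma}kk^T$ under congruence. This gives $jn^TD=Dnj^T$, so $Dn=(n^TDn)\,j$. The integers $n_i$ and $j_i$ thus have the same sign for every $i$, while $\sum_in_ij_i=1$. Hence $n=j=\pm e_i$ for some $i$.

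By (9), the coordinate $i$ is split and $g(k)=F_i\mp k_i$. Up to a scalar, this is the diagonal produced by $v_i=e^{\pm\mathrm it_i}$ in (3). $\square$

### 5.2 Proof of Lemma 2

**The spectrum of $J$.** Write $J=cI+\sum_iJ_i$ as in (3). If $v_i=b_0+b_1\cos t+b_2\sin t$, let $\gamma_i$ be a square root of $b_0^2-b_1^2-b_2^2$.

Suppose first that $v_i$ has no zero, and give $\gamma_i$ the sign of $v_i$. Then $\gamma_i/v_i$ is a Poisson kernel, so it is the derivative of a Möbius map $\chi_i$. This map conjugates the flow of $v_i$ to the rotation of speed $\gamma_i$. Hence
$$B_{\chi_i}J_iB_{\chi_i}^{-1}=\mathrm i\gamma_i\operatorname{diag}(k_i).\tag{10}$$
For a coordinate that is not split, we take $\chi_i$ to be the identity.

On a split factor, the characteristic polynomial of $J_i$ is therefore $x\prod_{k=1}^{F_i}(x^2+k^2\gamma_i^2)$. This is a polynomial identity in $(b_0,b_1,b_2)$, so it holds for every $v_i$. The split coordinates act on separate tensor factors of $\mathbb C^\Gamma$, and the other coordinates act diagonally on the remaining factor. The eigenvalues of $J$, with multiplicity, are thus $c+\mathrm i\sum_i\gamma_ik_i$ for $k\in\Gamma$.

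Since $V^{-1}JV\approx\Delta$, Gershgorin's theorem matches these eigenvalues one to one with the $\Delta_{kk}$, up to $\approx$. Any two of them have imaginary parts at least $1/2$ apart. Each $\gamma_i$ is real or purely imaginary. Comparing the eigenvalues for $k=0$ and $k=e_i$ shows that $\gamma_i$ is real and $|\gamma_i|\ge1/2$. So $v_i$ has no zero, and its flow has period at most $4\pi$. The real eigenvalue $c$ satisfies $c\approx0$.

**The conjugating map is tame.** The matrix $\Delta$ is skew-Hermitian and $V$ is tame, so $\|e^{\tau J}\|\le Q^C$ for $|\tau|\le4\pi$. Now $e^{\tau(J-cI)}$ is a tensor product whose factors have norm at least one. Thus $\|e^{\tau J_i}\|\le Q^C$ for each split $i$.

We have $\phi_\tau'(t)=v_i(\phi_\tau t)/v_i(t)$ and $\|e^{\tau J_i}\|\ge\phi_\tau'(t)^{-F_i}$. Flowing from the maximum of $|v_i|$ to its minimum gives
$$(\max|v_i|/\min|v_i|)^{F_i}\le Q^C.$$
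The derivative $\chi_i'=\gamma_i/v_i$ has mean one, so $(\chi_i')^{\pm F_i}\le Q^C$. Therefore $B_1=\prod_iB_{\chi_i}^{-1}$ is tame.

**The remaining permutation.** By (10), $B_1^{-1}JB_1=\operatorname{diag}(c+\mathrm i\langle\gamma,k\rangle)$. The matching of eigenvalues gives a permutation $\pi$ of $\Gamma$ with $\langle\gamma,l\rangle\approx\langle\omega,\pi(l)\rangle$. For $Z=B_1^{-1}V$, the relation $JV\approx V\Delta$ implies $Z_{lk}\approx0$ unless $k=\pi(l)$.

If $l_1+l_2=l_3+l_4$, then the integer $\langle\omega,\pi l_1+\pi l_2-\pi l_3-\pi l_4\rangle$ is $\approx0$, so it vanishes. By the choice of $\omega$, we get $\pi l_1+\pi l_2=\pi l_3+\pi l_4$. Applying (8) with $\eta=0$ to each coordinate shows that $\pi$ is affine.

The map $\pi$ fixes the centroid $0$ of $\Gamma$, so it is given by an integer matrix of finite order. Its permutation matrix $B_2$ thus belongs to $\mathcal G_\Gamma$. Since $Z$ is real and tame, $Z\approx B_2\operatorname{diag}(c_k)^{-1}$ for a real and tame diagonal matrix. Take $B=B_1B_2$. $\square$

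### 5.3 Proof of Lemma 3

We use two bounds for random matrices whose dimensions sum to $n$. First, a centered Gaussian matrix $Y$ satisfies
$$\Pr(\|Y\|\ge x)\le ne^{-x^2/2v},\qquad v=\max(\|\mathbb EYY^*\|,\|\mathbb EY^*Y\|)$$
by [26, Theorem 4.1.1]. Second, independent centered matrices $Z_i$ satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le C\log n\Big(\sum_i\mathbb E\|Z_i\|^2\Big)^{1/2}$$
as a consequence of [27, Theorem 1].

For a row $p$, let $Y=D_{s+1}^{-1/2}T_pD_s^{1/2}$. Then $\mathbb EYY^*=I$, and $\mathbb EY^*Y$ is diagonal with entries $\sum_{j\in\Lambda}D_s(l)/D_{s+1}(l+j)$.

Take a representation $l=l_1+\dots+l_s$ and append $j$. Replacing $(l_s,j)$ by any pair in $\Lambda$ with the same sum gives a representation of $l+j$. All the representations obtained in this way are distinct, because $l_1,\dots,l_{s-1}$ determine $l_s$. The number of available pairs is at least $\prod_i(f+1-|j_i|)$. Therefore
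$$\sum_{j\in\Lambda}\frac{D_s(l)}{D_{s+1}(l+j)}\le\Big(\sum_{|j|\le f}\frac1{f+1-|j|}\Big)^d\le C(\log L)^d.$$

The first bound now gives $\mathbb E\|Y\|^4\le C(\log L)^C$. Put $\tilde X=D_s^{-1/2}XD_s^{-1/2}$. The quantity $|(\Phi_1-\Phi)X|_{s+1}$ is the norm of an average of $m$ independent copies of $Y\tilde XY^*-\mathbb EY\tilde XY^*$. The second bound concludes the proof. $\square$

### 5.4 Proof of Lemma 4

Adding nodes can only decrease $\sigma_{\min}$, so we may take the density equal to $\theta m$. There are at most $m$ nodes, except with exponentially small probability. Put $\theta'=(1+\theta)/2$, $\gamma=C_2\log m$ and $\rho=e^{-\gamma/m}$.

For each node $z_j$, consider the Blaschke product
$$b_j(\zeta)=\prod_{i\ne j}\frac{\zeta-\rho z_i}{1-\rho\bar z_i\zeta}.$$
Its Taylor coefficients have $\ell^2$ norm one. Let $p_j(z)$ be the Taylor polynomial of $b_j(\rho z)$ of degree $m-1$. The coefficients of $p_j$ have norm at most one, and on the unit circle
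$$|p_j(z)-b_j(\rho z)|\le\rho^m/(1-\rho)\le me^{-\gamma}.$$

Since $b_j(\rho z_i)=0$ for $i\ne j$, the matrix $(p_j(z_i))_{j,i}$ is within $m^2e^{-\gamma}$ of $\operatorname{diag}(b_j(\rho z_j))$. It is also the product of a matrix of norm at most $\sqrt m$ with $V$. It therefore suffices to show that $|b_j(\rho z_j)|\ge e^{-\theta'\gamma}$ for all $j$, with $C_2$ large.

We have $-\log|b_j(\rho z_j)|=\sum_{i\ne j}\ell(t_i-t_j)$, where
$$\ell(t)=\log\frac{|1-\rho^2e^{\mathrm it}|}{\rho\,|1-e^{\mathrm it}|}=\frac12\log\Big(1+\frac{(1-\rho^2)^2}{\rho^2|1-e^{\mathrm it}|^2}\Big).$$
The first expression and Jensen's formula give $\int\ell\,dt=\gamma/m$. Rescaling $t$ by $\gamma/m$ in the second expression gives $\int\ell^2e^{\ell/2}dt\le C_0\gamma/m$, with $C_0$ an absolute constant. Thus
$$\int(e^{s\ell}-1)\,dt\le(s+C_0s^2)\gamma/m\qquad\text{for }0<s\le1/2.$$

Choose $s$ small enough in terms of $\theta$. For fixed $t$, the Poisson exponential formula gives
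$$\Pr\Big(\sum_i\ell(t_i-t)>\theta'\gamma\Big)\le\exp\big(-s\gamma(\theta'-\theta-C_0s)\big)\le e^{-c\gamma},$$
where $c>0$ depends only on $\theta$. By Mecke's formula [25], the expected number of nodes violating the required bound is at most $me^{-c\gamma}$. Taking $C_2$ large concludes the proof. $\square$

### 5.5 Proof of Lemma 5

For a set $S$ of nodes, let $P_S$ be the projector onto the span of the vectors $(z^i)_{0\le i\le f}$ with $z\in S$. For one frame $x$ with nodes $S$, we show that
$$\mathbb E\|P_S^\perp\mathcal M(Ex)P_S^\perp\|_F^2\ge f^{-C}\operatorname{dist}(E,\mathfrak g)^2.\tag{11}$$
The expression inside the expectation is a quadratic form in $L^2$ variables, and its coefficients have second moments at most $f^C$. The lemma follows from (11) by Chebyshev's inequality.

**Reduction to one source.** Given the nodes, the amplitudes are independent, with variances at least $f^{-C}$. Combining this with Mecke's formula and $\lambda\ge f^{-C}$ bounds the left side of (11) from below by
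$$f^{-C}\int\mathbb E\,\|P_{S\cup\{e^{\mathrm it}\}}^\perp\mathcal M(Ea(t))P_{S\cup\{e^{\mathrm it}\}}^\perp\|_F^2\,dt.$$
Enlarging $S$ decreases the integrand, so we may take $S$ to have constant density $\theta f$. A rotation then replaces $e^{\mathrm it}$ by $1$ and $Ea(t)$ by $u^E(t)$.

The distance from a vector $u$ to $\mathrm{Aff}$ is at most $f^C$ times its largest second difference. By Lemma 1, it remains to prove that, for $|k|<f$,
$$|u_{k+1}-2u_k+u_{k-1}|\le f^C\,\mathbb E\|P_{S\cup\{1\}}^\perp\mathcal M(u)P_{S\cup\{1\}}^\perp\|.\tag{12}$$

**Test polynomials.** Let $p$ and $\tilde p$ have degree at most $f$ and vanish on $S\cup\{1\}$. The conjugated coefficient vector of $p$ and the reversed coefficient vector of $\tilde p$ both lie in the range of $P_{S\cup\{1\}}^\perp$. Pairing them through $\mathcal M(u)$ gives
$$\Big|\sum_m(p\tilde p)_m\,u_{m-f}\Big|\le\|p\|\,\|\tilde p\|\,\|P_{S\cup\{1\}}^\perp\mathcal M(u)P_{S\cup\{1\}}^\perp\|.\tag{13}$$

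Fix integers $m_\pm\ge0$ with $m_++m_-=f-2$. Split $S$ into independent Poisson processes $S_\pm$ with densities proportional to $m_\pm$. If one of the $m_\pm$ is below $\sqrt f$, assign all the nodes to the other part instead. Each part in use then has $m_\pm\ge\sqrt f$ and density at most $\theta_1m_\pm$, for a fixed $\theta_1<1$.

By Lemma 4, the Vandermonde matrix of $S_+$ with $m_+$ rows has $\sigma_{\min}\ge f^{-C}$ on a rotation-invariant event of probability at least $3/4$. On this event, let $g_+=1-h$, where $h$ is the least-norm combination of $z,\dots,z^{m_+}$ that equals one on $S_+$. Off the event, let $g_+=0$.

Rotating $S_+$ rotates $g_+$. So $\mathbb Eg_+^2$ is a rotation-invariant polynomial, and it equals its constant term, which is at least $3/4$. Define $g_-$ in the same way from $z^{-1},\dots,z^{-m_-}$. For an unused part, put $g_\pm=1$.

The polynomial $p=(z-1)z^{m_-}g_+g_-$ has degree at most $f-1$, vanishes on $S\cup\{1\}$, and has norm at most $f^C$. By independence,
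$$\mathbb E\,p^2=c\,(z-1)^2z^{2m_-},\qquad c\ge1/2.$$
Apply (13) to the pairs $(p,p)$, $(p,zp)$ and $(zp,zp)$, and take expectations. As $m_-$ ranges over $0,\dots,f-2$, this gives (12) for every $|k|<f$. $\square$

## 6 Conclusions and Perspectives

For fluctuating point sources, the question raised in [1] has a broad answer. Under (2), a band-limited system can be identified in polynomial time without shift invariance, localization, known input subspaces or sparse frames. The same data super-resolve the object. For Gaussian systems with a box passband, any fixed positive power of $L$ is a sufficient number of sensors. In the noiseless one-dimensional setting of Theorem 3, exact recovery holds at the same limiting source density as for a known system.

The results have several limitations. The exponents have not been optimized, and the search in Section 2.3 is meant to establish polynomial time rather than to be practical. The model is periodic and exactly band-limited, the passband must be known, and the object must be bounded below everywhere.

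Two questions seem the most pressing. The first is the smallest number of frames with which an efficient method can succeed. The second is whether (4) has an analogue in dimension two that recovers a number of sources per frame proportional to $L$. Our conditioning bound relies on Blaschke products and does not extend directly to that case.

## References

[1] A. Cosse. From blind deconvolution to blind super-resolution through convex programming. arXiv:1709.09279.

[2] A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inform. Theory*, 2014.

[3] A. Ahmed, L. Demanet. Leveraging diversity and sparsity in blind deconvolution. arXiv:1610.06098.

[4] S. Ling, T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. arXiv:1611.04196.

[5] Y. Li, K. Lee, Y. Bresler. Blind gain and phase calibration via sparse spectral methods. arXiv:1712.00111.

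[6] Y. Chi. Guaranteed blind sparse spikes deconvolution via lifting and convex optimization. *IEEE J. Sel. Top. Signal Process.*, 2016.

[7] D. Yang, G. Tang, M. Wakin. Super-resolution of complex exponentials from modulations with unknown waveforms. *IEEE Trans. Inform. Theory*, 2016.

[8] Y. Eldar, W. Liao, S. Tang. Sensor calibration for off-the-grid spectral estimation. *Appl. Comput. Harmon. Anal.*, 2020.

[9] V. Debarnot, P. Weiss. Blind inverse problems with isolated spikes. arXiv:2111.02093.

[10] M. H. Nguyen, F. Sarron, P. Escande, S. Cantaloube, T. Mangeat, P. Weiss. Blind spatially varying PSF estimation for fluorescence microscopy. arXiv:2611.34607.

[11] M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka. Wave-informed dictionary learning for high-resolution imaging in complex media. arXiv:2310.12990.

[12] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

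[13] Y. S. Soh, V. Chandrasekaran. A matrix factorization approach for learning semidefinite-representable regularizers. arXiv:1701.01207.

[14] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.

[15] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[16] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[17] T. Dertinger, R. Colyer, G. Iyer, S. Weiss, J. Enderlein. Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *PNAS*, 2009.

[18] W. de Graaf, M. Harrison, J. Pílniková, J. Schicho. A Lie algebra method for rational parametrization of Severi–Brauer surfaces. *J. Algebra*, 2006.

[19] N. Kayal. Affine projections of polynomials. *STOC*, 2012.

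[20] T. Kahle, J. Vill. Efficiently deciding if an ideal is toric after a linear coordinate change. Preprint, 2024.

[21] M. Demazure. Sous-groupes algébriques de rang maximum du groupe de Cremona. *Ann. Sci. École Norm. Sup.*, 1970.

[22] M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

[23] A. Eftekhari, D. Yang, M. Wakin. Weighted matrix completion and recovery with prior subspace information. *IEEE Trans. Inform. Theory*, 2018.

[24] G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[25] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[26] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[27] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
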